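# A nonlinear Chazan–Miranker theorem for asynchronous iterations on a box

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $G$ be a continuous map of a compact box in $\mathbb R^N$ into itself, with a given fixed point. We study its asynchronous iterations, with scalar components and arbitrary initial histories, by means of a number $r(G)$ that reduces to $\rho(|A|)$ in the linear case. If $r(G)<1$, a change of each coordinate makes $G$ contract towards the fixed point in the maximum norm, and all iterations converge. The main result is a converse: if $G$ is continuously differentiable and $r(G)>1$, some iteration with bounded delays diverges in the classical model, where only actual past values are read. This converse is false for piecewise affine maps. If convex combinations of past values may be read, the contraction condition is necessary and sufficient for every continuous $G$, and a delay of one step already decides convergence.

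*AMS classification:* 65H10; 65Y05

*Keywords:* Asynchronous iterations; Nonlinear equations; Necessary conditions; Maximum norm contraction

## 1. Introduction

The theory of asynchronous iterations began with an exact result. Chazan and Miranker [5] proved that the asynchronous versions of $x\mapsto Ax+b$ all converge if and only if $\rho(|A|)<1$, and the necessity part was later strengthened in [14]. For nonlinear maps, Miellou [12], Baudet [1] and El Tarazi [9] gave sufficient conditions of contraction type, and Bertsekas [2] gave one in terms of nested product sets. Su, Bhaya and Kaszkurewicz [13] compared the contraction conditions within a model that includes time-varying operators and team algorithms. The weakest on their list is contraction towards the fixed point in a weighted maximum norm, which remains a standard hypothesis [10]. It is natural to ask how much further it can be weakened.

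The known nonlinear converses do not answer this question. Tsitsiklis [16] characterized convergence by Lyapunov functions on the whole state of the process, which need not split over the components. Üresin and Dubois [17] proved that nested product sets are necessary when the data range over a finite set. On a continuum there is a new obstacle. A linear function attains its extrema on a box at corners, so two values per component can keep an oscillation alive. A nonlinear function may need interior arguments. These must be recomputed from further arguments, and so on, whereas bounded delays leave room for only finitely many values.

This paper overcomes the obstacle for $C^1$ self-maps of a box, with scalar components and arbitrary initial histories. Except possibly in the borderline case $r(G)=1$, convergence for all bounded delays in the classical model is equivalent to the condition of [13] after a change of each coordinate. The main step is Theorem 2, and Section 4 shows that it fails for Lipschitz maps. The model of [13] also allows convex combinations of past values to be read. There the obstacle disappears, and an elementary argument gives the equivalence for all continuous maps, with no exceptional case (Theorem 1).

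## 2. The asynchronous iteration model

We place the fixed point at the origin. A *box* is a product $X=X_1\times\dots\times X_N$ of compact intervals, each containing $0$ and possibly equal to $\{0\}$. Fix a box $D$ and a nonempty pool $\mathcal G$ of continuous maps $G:D\to D$ with $G(0)=0$. The pool is assumed compact in the uniform norm. The main case is a pool consisting of one map.

An iteration with delay bound $B$ starts from an arbitrary *history* $x^{-B+1},\dots,x^0\in D$, as in [3, Chapter 7]. Following [13], a vector is a *combination* of given vectors if each of its coordinates is a convex combination of the corresponding coordinates of those vectors. The iteration is

$$
x_n^{k+1}=\begin{cases}G_{n,k}(z^{n,k})&\text{if }n\in S_k,\\ x_n^k&\text{if }n\notin S_k.\end{cases}\tag{1}
$$

Here $G_{n,k}$ is the $n$th component of a member of $\mathcal G$, the vector $z^{n,k}$ is a combination of $x^{k-B+1},\dots,x^k$, and each $n$ belongs to infinitely many $S_k$.

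We call (1) *pure* if, for each $j$, the coordinate $z_j^{n,k}$ is one of the numbers $x_j^{k-B+1},\dots,x_j^k$. Pure iterations of a single map form the classical model.

In a *team iteration* the update in (1) is replaced by

$$
x_n^{k+1}=\beta_{n,0,k}\,y_n^k+\sum_{j\ge1}\beta_{n,j,k}\,G_{n,j,k}(z^{n,j,k}).\tag{2}
$$

The sum is finite, the operators come from the pool, and $y^k$ and $z^{n,j,k}$ are combinations as above. The weights are nonnegative with sum $1$, and $\beta_{n,0,k}\le1-\alpha$ for a fixed $\alpha>0$.

We speak of *unbounded delays* when the history is finite and the window of readable iterates is $x^{\tau_k},\dots,x^k$, subject only to $\tau_k\to\infty$.

In this setting, condition (8) of [13] says that for some $v>0$ and $q<1$,

$$
\max_n\frac{|G_n(x)|}{v_n}\le q\max_n\frac{|x_n|}{v_n}\qquad(x\in D,\ G\in\mathcal G).\tag{3}
$$

## 3. Convergence results

For a box $X\subset D$, let $\Phi(X)$ be the box with sides $\bigcup_{G\in\mathcal G}G_n(X)$. The map $\Phi$ preserves inclusion, and the endpoints of $\Phi(X)$ depend continuously on those of $X$.

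**Definition.** A box $X\subset D$ is **sustained** if $X\ne\{0\}$ and $X\subset\Phi(X)$. The **box radius** of a single map $G$ is

$$
r(G)=\sup\{\lambda\ge0:\ \lambda X\subset\Phi(X)\text{ for some box }X\subset D,\ X\ne\{0\}\}.
$$

If $0$ is interior to $D$, this formula gives $\rho(|A|)$ for a linear map $A$. Indeed, the side lengths $w$ of such an $X$ satisfy $\lambda w\le|A|w$, and equality holds with $\lambda=\rho(|A|)$ for $X=\prod_n[-v_n,v_n]$, where $v$ is a small Perron vector of $|A|$.

We first treat the model with combinations.

**Theorem 1.** *For a pool as in Section 2, the following are equivalent.*

(i) *No box is sustained.*

(ii) *There are increasing homeomorphisms $h_n$ of $\mathbb R$, fixing $0$, such that $h(x)=(h_1(x_1),\dots,h_N(x_N))$ satisfies*
$$
\|h(G(x))\|_\infty\le\tfrac12\|h(x)\|_\infty\qquad(x\in D,\ G\in\mathcal G).\tag{4}
$$

(iii) *Every team iteration, with bounded or unbounded delays, converges to $0$.*

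(iv) *Every iteration* (1) *with $B=2$ and $S_k=\{1,\dots,N\}$ for all $k$ converges.*

Statement (ii) is in the spirit of Meyers' converse of the contraction principle [11]. The construction of $h$ adapts the known construction of max-separable Lyapunov functions for monotone systems [7, 8].

**Proof.** (i) ⇒ (ii). Describe a box by the vector $w\in\mathbb R_+^{2N}$ of the moduli of its endpoints, and write it as $X(w)$. Let $\Gamma(w)$ describe $\Phi(X(w)\cap D)$. Then $\Gamma$ is continuous, monotone and bounded. Choose $w^0>w^1>\Gamma(w^0)+\mathbf 1$ entrywise, with $D\subset X(w^1)$, and set

$$
w^{k+2}=\Gamma(w^k)+2^{-k}\mathbf 1 .
$$

By induction this positive sequence decreases strictly in every entry. Its limit is a fixed point of $\Gamma$, hence is $0$ by (i).

Let $h_n$ fix $0$, send the endpoints of the $n$th side of $X(w^k)$ to $\pm2^{-k}$, and be affine and increasing on the remaining intervals. If $x\in D$ and $2^{-k-1}<\|h(x)\|_\infty\le2^{-k}$, then $x\in X(w^k)$. Thus $G(x)\in X(w^{k+2})$, which gives (4).

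(ii) ⇒ (i). The maximum of $\|h\|_\infty$ on $\Phi(X)$ is at most half its maximum on $X$.

(i) ⇒ (iii). Let $X$ be the smallest box containing all limit points of the iteration. The distance from $X$ of the vectors read at step $k$ tends to zero. Put $u=\max X_n$ and $u'=\max\Phi(X)_n$. If $u'<u$, then $u>0$, so $u$ is the upper limit of the updated values of component $n$. By (2) and equicontinuity, $u\le(1-\alpha)u+\alpha u'<u$, which is impossible. Lower endpoints are treated alike. Hence $X\subset\Phi(X)$, and $X=\{0\}$.

(iii) ⇒ (iv) is immediate.

(iv) ⇒ (i). Let $X$ be sustained, and take its lower and upper corners as the history. Every point of $X$ is a combination of these two vectors. Each endpoint of $X_n$ equals $G_n(z)$ for some $z\in X$ and $G\in\mathcal G$. The iteration can therefore alternate between the two corners forever. □

In particular, $r(G)<1$ implies (i)–(iv). The last step of the proof used combinations in an essential way. Our main theorem does without them.

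**Theorem 2.** *Let $G$ be $C^1$ in a neighbourhood of the box $D$, with $G(D)\subset D$ and $G(0)=0$. If $r(G)>1$, then for some $B$ and some history in $D$ there is a pure iteration of $G$ with delay bound $B$ that does not converge. It can be chosen to update every component at every step.*

The idea is to find a compact set of values such that any sufficiently fine finite net of it produces a finer net. The gain in resolution comes from points where a partial derivative is small but not zero. We reach such points by moving along level curves.

By a *value* we mean a number in some $D_n$, labelled with the index $n$. A nonempty family $\mathcal F$ of finite sets of values is *regenerating* if there are $m\in\mathbb N$ and $\gamma>0$ such that every $F\in\mathcal F$ has the following two properties.

* It has at most $m$ elements, one of which has modulus at least $\gamma$.
* All elements of some $F'\in\mathcal F$ occur among the results of at most $m$ successive evaluations of components of $G$. The arguments of these evaluations are zeros, elements of $F$ or earlier results, with the appropriate labels.

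**Lemma 3.** *If a regenerating family exists, the conclusion of Theorem 2 holds.*

**Proof.** Let the history end with vectors that contain the elements of some $F\in\mathcal F$, followed by the zero vector. Now alternate two kinds of steps. In the first, one component performs the next required evaluation, while the others read the latest zero vector and return $0$. In the second, all components read that zero vector.

Passing from one member of $\mathcal F$ to the next takes at most $2m$ steps, so $B=4m+1$ suffices. Infinitely many iterates are $0$, and infinitely many have norm at least $\gamma$. □

Until the end of this section we assume the hypotheses of Theorem 2 and suppose, for a contradiction, that **no regenerating family exists**.

Choose a box $X\neq\{0\}$ and $\lambda>1$ with $\lambda X\subset\Phi(X)$. The boxes $\Phi^k(X)$ increase, and the closure $Y$ of their union satisfies

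$$
\lambda X\subset Y=\Phi(Y).\tag{5}
$$

Components with $Y_n=\{0\}$ are held at $0$ and deleted. From now on we work in $Y$.

The *arms* of component $n$ are the nonempty open intervals among $(\min Y_n,0)$ and $(0,\max Y_n)$. By (5), every nonzero endpoint of $X_n$ lies in an arm. A *cell* is a product of arms, one for each component. The closures of the cells cover $Y$, and each contains $0$.

We shall use the following observation.

$(\ast)$ *If $J$ is a compact interval in an arm of component $n$, some cell contains a compact segment whose image under $G_n$ contains $J$ in its interior.*

Indeed, by (5) and continuity, some point $z$ of a cell has $G_n(z)$ on the same side of $0$ as $J$ and beyond $J$. The points $sz$, $0<s\le1$, lie in that cell, and $G_n(sz)\to0$ as $s\to0$.

A *term of type $n$* is a finite expression $G_n(t_1,\dots,t_N)$, where each $t_j$ is a variable ranging over $Y_j$ or a term of type $j$. All variables in a term are distinct. A term defines a $C^1$ function with values in $Y_n$.

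**Lemma 4.** *There are compact intervals $K'_a\subset a$, one for each arm $a$, such that every compact interval in an arm of component $n$ is covered by finitely many sets $T(Q)$. Here $T$ is a term of type $n$ and $Q$ is a product of intervals $K'_b$.*

**Proof.** Say that a cell $O$ *feeds* an arm $a$ of component $n$ if $G_n(O)$ meets $a$. By $(\ast)$, every arm is fed by some cell. For each such pair choose $z\in O$ with $G_n(z)\in a$. Take the intervals $K'_a$ large enough to contain, between them, the coordinates of the chosen points, the chosen values $G_n(z)$, and the nonzero endpoints of $X$.

Set $I_a^0=K'_a$ and

$$
I_a^{k+1}=I_a^k\cup\bigcup_{O\text{ feeds }a}\big(G_n(I_O^k)\cap\bar a\big),
$$

where $I_O^k$ is the product of the $I_b^k$ over the arms $b$ of $O$. Every set in this union is a compact interval meeting $K'_a$. Hence the $I_a^k$ are increasing compact intervals. Let $I_a$ be the closure of their union, and define $I_O$ accordingly. By continuity,

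$$
\big(G_n(I_O)\cap\bar a\big)\setminus\{0\}\subset I_a\qquad\text{whenever }O\text{ feeds }a.\tag{6}
$$

Let $\mathcal A$ be the set of arms with $0\notin I_a$. If $a\in\mathcal A$ and $O$ feeds $a$, the interval $G_n(I_O)$ meets $I_a$ and, by (6), cannot reach $0$. It is therefore contained in $I_a$. If $\mathcal A$ were nonempty, the sets consisting of one value from each $I_a$, $a\in\mathcal A$, would form a regenerating family: for an arm $b\notin\mathcal A$ we use the argument $0\in I_b$. Thus $0\in I_a$ for all $a$.

Let $Z$ be the box whose $n$th side is the union of the $I_a$ over the arms of component $n$. It contains $X$. Each $z\in Z$ lies in some $I_O$. If $G_n(z)\in\bar a\setminus\{0\}$, then $O$ feeds $a$, because the closure of the interval $G_n(O)$ contains both $0$ and $G_n(z)$. So (6) gives $\Phi(Z)\subset Z$, and hence $Z=Y$.

Every compact interval in an arm $a$ therefore lies in some $I_a^k$. By induction, $I_a^k$ is covered by $K'_a$ and finitely many sets $T(Q)$. Apply this to the coordinates of the segment in $(\ast)$, and then apply $G_n$. □

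Choose $\varepsilon>0$ so small that the closed $2\varepsilon$-neighbourhood $K_a$ of $K'_a$ lies in $a$ for every arm. Let $K$ be the labelled union of the $K_a$. A *$\delta$-net* is a finite set $F\subset K$ such that each point of $K$ is within $\delta$ of an element of $F$ with the same label.

A set $J\subset Y_n$ is *$\kappa$-resolved* if the following holds for all sufficiently small $\delta$ and every $\delta$-net $F$: each point of $J$ is within $\kappa\delta$ of the value of a term of type $n$ with arguments in $F$. Finite unions of $\kappa$-resolved sets are $\kappa$-resolved. Define

$$
\kappa_n(c)=\inf\{\kappa>0:\text{ some neighbourhood of }c\text{ in }\mathbb R\text{ is }\kappa\text{-resolved}\},
$$

with $\inf\emptyset=\infty$. This function is upper semicontinuous. Let $W_n$ be the open subset of $\operatorname{int}Y_n$ on which it is finite, and put $W=\prod_nW_n$.

**Lemma 5.** (a) *$W_n$ contains the arms of component $n$.*

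(b) *Let $T$ be a term of type $n$, and let $y$ be interior to a product of intervals $K_b$. If $\partial_iT(y)\ne0$, then $\kappa_n(T(y))\le|\partial_iT(y)|$.*

(c) *If $z\in W$ and $\partial_jG_n(z)\ne0$, then*
$$
\kappa_n(G_n(z))\le|\partial_jG_n(z)|\,\kappa_j(z_j).\tag{7}
$$

(d) *If $e$ is an endpoint of a connected component of $W_n$, then $\liminf\kappa_n(c)=0$ as $c\to e$ within that component.*

**Proof.** (a) Each set $T(Q)$ in Lemma 4 is $\kappa$-resolved, where $\kappa$ is a Lipschitz constant of $T$ for the maximum norm.

(c) Take $\kappa>\kappa_j(z_j)$ and $L>|\partial_jG_n(z)|$. Choose a $\kappa$-resolved closed interval $V$ centred at $z_j$, so short that $0<|\partial_jG_n|<L$ near the segment obtained from $z$ by letting its $j$th coordinate range over $V$.

Given a $\delta$-net, replace the other coordinates of $z$ by term values at distance $O(\delta)$. For small $\delta$, uniformly in the net, the resulting function of $x_j$ is $L$-Lipschitz near $V$ and maps $V$ onto an interval containing a fixed neighbourhood $J$ of $G_n(z)$. For $c\in J$, take a preimage in $V$ and replace it by a term value within $\kappa\delta$. This gives a term value within $L\kappa\delta$ of $c$, so $J$ is $L\kappa$-resolved.

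(b) Repeat the proof of (c) with $T$ in place of $G_n$ and $\kappa=1$, using elements of the net as arguments.

(d) By (a), the component contains an arm $a$ ending at $e$. Given $\eta>0$, choose a nondegenerate compact interval $J\subset a$ whose points are at distance less than $\eta\varepsilon$ from $e$. By Lemma 4, some $T(Q)$ contains a nondegenerate subinterval of $J$. The mean value theorem, applied on a suitable segment in $Q$, gives $y\in Q$ and $i$ with $T(y)\in J$ and $\partial_iT(y)\ne0$.

Move $y_i$ at unit speed for a time $\varepsilon$, in the direction that initially takes $T$ towards $e$. The point stays interior to the corresponding product of intervals $K_b$. Let $p(t)$ be the velocity of $T$ in that initial direction, so that $p(0)>0$.

While $p$ remains positive, $T$ cannot reach $e$, since (b) would then give $e\in W_n$. Hence $p>\eta$ cannot hold on all of $[0,\varepsilon]$. At the first time when $p\le\eta$ we still have $p>0$. The value $c$ of $T$ at that time lies in $a$ within $\eta\varepsilon$ of $e$, and $\kappa_n(c)\le\eta$ by (b). □

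Let $e_j$ denote the $j$th coordinate vector.

**Lemma 6.** *Let $c$ lie in an arm of component $n$, with $\kappa_n(c)>0$. Then there is a value $c'$ in an arm of some component $j$ such that $\kappa_j(c')>0$ and $c=G_n(c'e_j)$.*

**Proof.** By $(\ast)$, there is a cell $O$ on which $G_n$ takes values on both sides of $c$. Note that $O\subset W$.

*Step 1. At a point $z\in O$ with $G_n(z)=c$, at most one partial derivative of $G_n$ is nonzero.*

Suppose that $\partial_iG_n(z)$ and $\partial_jG_n(z)$ are nonzero, with $i\neq j$. Let $\Omega$ be the open subset of $W$ where both these derivatives are nonzero. Fix the other coordinates and continue the level curve from $z$, as a graph $x_j=\psi(x_i)$ with $x_i$ increasing, as far as possible within $\Omega$. The function $\psi$ is bounded and strictly monotone, so the curve has a limit point $\bar z$. By the implicit function theorem, $\bar z\notin\Omega$. At each point $x$ of the curve, (7) gives

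$$
\kappa_n(c)\le|\partial_lG_n(x)|\,\kappa_l(x_l),\qquad l=i,j.
$$

If $\bar z\in W$, one of the two derivatives tends to zero, while $\kappa_l(x_l)$ stays bounded near $\bar z$. If $\bar z\notin W$, one of the two coordinates $x_l$ sweeps an interval ending at an endpoint of a component of $W_l$. The derivatives are bounded on $Y$, and Lemma 5(d) applies. In both cases $\kappa_n(c)=0$, a contradiction.

*Step 2. Let $\Sigma_+$ and $\Sigma_-$ be the boundaries, relative to $O$, of $\{x\in O:G_n(x)>c\}$ and $\{x\in O:G_n(x)<c\}$. At least one of them contains no critical point of $G_n$.*

Suppose that $z\in\Sigma_+$ is critical. The sides of some cube centred at $z$ are $C$-resolved, with $C<\infty$. Given $\eta>0$, take a smaller concentric cube $V$ near which $G_n$ is $(\eta/C)$-Lipschitz for the maximum norm. Then $G_n(V)$ is $\eta$-resolved and contains a right neighbourhood of $c$. A critical point in $\Sigma_-$ gives a left neighbourhood in the same way. If both existed, we would have $\kappa_n(c)=0$.

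*Step 3. The level set contains a whole slice of $O$.*

Let $\Sigma$ be a set $\Sigma_\pm$ without critical points. It is closed in $O$, and it is nonempty because $O$ is connected. At $z\in\Sigma$, exactly one derivative, say $\partial_jG_n$, is nonzero. Near $z$ the level set is a $C^1$ graph over the other coordinates, and by Step 1 the graph has zero gradient. It therefore coincides near $z$ with

$$
H=\{x\in O:x_j=z_j\}.
$$

Let $H_0$ be the set of points of $H\cap\Sigma$ where $\partial_jG_n\neq0$. Regular points of the level set belong to $\Sigma$, so the argument just given shows that $H_0$ is open in $H$. A limit point of $H_0$ in $H$ lies in $\Sigma$, and all derivatives other than $\partial_jG_n$ vanish there. As it is not critical, it lies in $H_0$. Since $H$ is connected, $H_0=H$.

Put $c'=z_j$. The point $c'e_j$ is in the closure of $H$, so $G_n(c'e_j)=c$. Finally, $\kappa_j(c')>0$ by (7). □

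**Proof of Theorem 2.** We first show that the functions $\kappa_n$ vanish on the arms. The argument is an interval covering argument, of the kind familiar from one-dimensional iteration [6].

Suppose that the set $E$ of values $c$ in arms with $\kappa_n(c)>0$ is nonempty. For each arm $a$ meeting $E$, let $u_a$ be the point of $\overline{E\cap a}$ farthest from $0$, and let $J_a$ be the segment joining $0$ to $u_a$. Let $a$ belong to component $n$. By Lemma 6 and compactness, there are an arm $b$ meeting $E$, of some component $j$, and a point $s\in J_b$ with $G_n(se_j)=u_a$. Since $G_n(0)=0$, the image of $J_b$ under $s\mapsto G_n(se_j)$ contains $J_a$.

Follow the assignment $a\mapsto b$ until an arm repeats. Composing the maps around the resulting cycle gives a continuous $f:Y_n\to Y_n$ with $f(0)=0$ and $f(J_a)\supset J_a$, for some arm $a$ of some component $n$. Say $u_a>0$, the other case being symmetric. Then $f(s)=u_a\ge s$ for some $s>0$, while $f(\max Y_n)\le\max Y_n$. Thus $f$ has a positive fixed point. This value reproduces itself with the help of zeros, which gives a regenerating family. Hence $E$ is empty.

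By compactness, every $K_a$ is now $\frac15$-resolved. Fix a sufficiently small $\delta$, and cut each $K_a$ into closed intervals with lengths between $\delta/2$ and $\delta$. A *sample* is a choice of one point in each of these intervals.

Every sample is a $\delta$-net. So for each interval there is a term whose value on the sample is within $\delta/5$ of the midpoint, and hence is interior to that interval. The same terms turn all nearby samples into samples. The set of samples is compact, so finitely many lists of terms serve for all of them. Each sample therefore produces another one in a uniformly bounded number of evaluations.

Since $K$ is bounded away from $0$, the samples form a regenerating family, contrary to our supposition. A regenerating family therefore exists, and Lemma 3 completes the proof. □

## 4. An example: A piecewise affine map

Step 1 of Lemma 6 exploits the fact that a smooth level curve turns gradually. The level curves of the following map turn at right angles.

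**Theorem 7.** *Let $R>1$ and $D=[0,1]^2$.*

(a) *There is a continuous piecewise affine $G:D\to D$, with $G(0)=0$ and $r(G)\ge R$, such that every pure iteration, with bounded or unbounded delays, is eventually equal to $0$.*

(b) *For each $B$ there is a $C^\infty$ map $\tilde G:D\to D$, with $\tilde G(0)=0$ and $r(\tilde G)\ge R$, whose pure iterations with delay bound $B$ converge whenever each component is updated at least once in every $B$ consecutive steps.*

**Proof.** (a) Put $\varepsilon=1/(4R)$. Let $\varphi$ be the tent function with support $[\varepsilon,2\varepsilon]$ and height $1$. Let $\chi$ be $0$ up to $2\varepsilon$, be $1$ from $3\varepsilon$ on, and be affine in between. Define

$$
G_1(x)=G_2(x)=\min\{\varphi(x_1),\chi(x_2)\}.
$$

Then $\Phi([0,3\varepsilon]^2)=D$, so $r(G)\ge1/(3\varepsilon)>R$.

Put $f=\varphi+\chi$. A nonzero result of an update is the image under $f$ of one of the two values read. Let $H$ be the finite set of numbers in the history, and let

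$$
V_m=\{0\}\cup\{f^j(s):s\in H,\ j\ge m\}.
$$

An update that reads from $V_m$ writes into $V_{m+1}\subset V_m$. By induction on $m$, the entries of all sufficiently late iterates lie in $V_m$.

The function $\chi$ has the fixed point $p=2\varepsilon/(1-\varepsilon)\in(2\varepsilon,3\varepsilon)$. The interval $[p,1]$ is invariant under $f$, and $\varphi$ vanishes on it. For each $s$ there is therefore at most one $j$ with $\varphi(f^j(s))\ge p$. Hence $\varphi<p$ on $V_m$ for large $m$, and all entries are less than $p$ from some time $k_0$ on.

Choose $k_1\ge k_0$ so that no iterate older than $x^{k_0}$ is read from step $k_1$ on. Let $u<p$ be the largest entry of $x^{k_0},\dots,x^{k_1}$. The function $\chi$ is nondecreasing, and $\chi(s)<s$ on $(0,p)$. So all later entries are at most $u$, and their upper limit $\bar u$ satisfies $\bar u\le\chi(\bar u)$. Thus $\bar u=0$. As $\chi$ vanishes near $0$, the iterates are eventually $0$.

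(b) The pairs formed by a history and a schedule of the stated kind make up a compact space in the product topology. For the map $G$, the condition that the last $B$ iterates at time $k$ lie in $[0,\varepsilon)^2$ is open, and it persists once it holds. By (a) and compactness, it holds at one time $k$ for all pairs, with a uniform margin.

Mollify $G$, extended to $\mathbb R^2$ by the same formula. This gives a $C^\infty$ map $\tilde G:D\to D$ that vanishes for $x_2\le\varepsilon$ and is as close to $G$ as we wish. If it is close enough, the same condition holds for $\tilde G$ at time $k$, and every later update returns $0$. Moreover, both components of $\tilde G$ reach $3/4$ on $[0,3\varepsilon]^2$, so $r(\tilde G)\ge R$. □

Thus $C^1$ cannot be weakened to Lipschitz in Theorem 2. Also, the delay bound of the iteration given there cannot be chosen as a function of $N$ alone.

## 5. Discussion of the convergence conditions

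For a single continuous map $G:D\to D$ with $G(0)=0$, consider the condition

$$
\text{every pure iteration with bounded delays converges, from every history in }D.\tag{8}
$$

Theorems 1 and 2 give

$$
r(G)<1\ \Rightarrow\ (4)\ \Rightarrow\ (8),\qquad\text{and for }C^1\text{ maps}\qquad(8)\ \Rightarrow\ r(G)\le1 .
$$

Since $r(\lambda G)=\lambda r(G)$, the gap concerns at most one multiple of a given map.

**Corollary 8.** *Let $G:D\to D$ be $C^1$, with $G(0)=0$. For every $\lambda\in(0,1]$ with $\lambda r(G)\ne1$, the map $\lambda G$ satisfies* (8) *if and only if it satisfies* (4) *for some $h$. In particular, if $G$ satisfies* (8), *then every $\lambda G$ with $0<\lambda<1$ satisfies* (4).

Whether (8) implies (4) for $C^1$ maps with $r(G)=1$ is not settled here. Two further examples explain the form of the results.

*The change of coordinates is needed.* On $[0,1]^2$ let

$$
G(x)=\big(x_2^2,\ \tfrac34x_1(2-x_1)\big).
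$$

Testing (3) at $(0,1)$ and at $(s,0)$ with $s\to0$ gives $v_2\le qv_1$ and $\frac32v_1\le qv_2$. These are incompatible, so (3) fails. A sustained box $[0,u_1]\times[0,u_2]$ would satisfy $u_1\le\frac9{16}u_1^2(2-u_1)^2\le\frac23u_1$, forcing $u_1=u_2=0$. Hence (4) holds.

*Nonconstant histories are needed.* Let $\theta$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[\frac12,\infty)$. On $D=[-1,1]\times[0,1]^2$ let

$$
G(x)=\big((\theta(x_1)-\theta(-x_1))\,\theta(x_2)\,\theta(x_3),\ \theta(x_1),\ \theta(-x_1)\big).
$$

Then $\Phi(\frac12D)=D$, so $r(G)\ge2$. From a constant history, however, $x_1$ never takes both signs. One of $x_2,x_3$ is eventually $0$, then so is $x_1$, and the iteration converges.

Although (4) involves unknown functions, it can be tested.

**Corollary 9.** *For a continuous semialgebraic map $G:D\to D$ with $G(0)=0$, given together with $D$ by rational data, it is decidable whether the equivalent statements of Theorem 1 hold.*

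**Proof.** They fail exactly when there are $l,u\in D$ with $l\le0\le u$ and $l\ne u$, and $2N$ points $z^{n,\pm}$ with $l\le z^{n,\pm}\le u$, such that

$$
G_n(z^{n,+})\ge u_n,\qquad G_n(z^{n,-})\le l_n\qquad(n=1,\dots,N).
$$

This is a first-order sentence over the real numbers, and such sentences are decidable [15]. □

By contrast, convergence to $0$ of all synchronous trajectories is undecidable already for saturated linear maps of a cube [4].

**Remark.** Theorem 1 extends to blocks of at most $m$ coordinates, each block being computed from a single combination, with $B=2m$ in (iv). Given a sustained box $X$, let $Y$ be the closure of $\bigcup_k\Phi^k(X)$, so that $\Phi(Y)=Y$. Let each block attain the endpoints of its sides of $Y$ in turn, with period $2m$, starting from a history that does the same. Every point of $Y$ is then always a combination of the last $2m$ iterates. Theorem 2 is proved for scalar components only.

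## References

[1] G.M. Baudet, Asynchronous iterative methods for multiprocessors, J. Assoc. Comput. Mach. 25 (1978) 226–244.

[2] D.P. Bertsekas, Distributed asynchronous computation of fixed points, Math. Programming 27 (1983) 107–120.

[3] D.P. Bertsekas, J.N. Tsitsiklis, Parallel and Distributed Computation, Prentice-Hall, Englewood Cliffs, NJ, 1989.

[4] V.D. Blondel, O. Bournez, P. Koiran, J.N. Tsitsiklis, The stability of saturated linear dynamical systems is undecidable, J. Comput. System Sci. 62 (2001) 442–462.

[5] D. Chazan, W. Miranker, Chaotic relaxation, Linear Algebra Appl. 2 (1969) 199–222.

[6] W.A. Coppel, The solution of equations by iteration, Proc. Cambridge Philos. Soc. 51 (1955) 41–43.

[7] S.N. Dashkovskiy, B.S. Rüffer, F.R. Wirth, Small gain theorems for large scale systems and construction of ISS Lyapunov functions, SIAM J. Control Optim. 48 (2010) 4089–4118.

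[8] G. Dirr, H. Ito, A. Rantzer, B.S. Rüffer, Separable Lyapunov functions for monotone systems: constructions and limitations, Discrete Contin. Dyn. Syst. Ser. B 20 (2015) 2497–2526.

[9] M.N. El Tarazi, Some convergence results for asynchronous algorithms, Numer. Math. 39 (1982) 325–340.

[10] H.R. Feyzmahdavian, M. Johansson, Asynchronous iterations in optimization: new sequence results and sharper algorithmic guarantees, arXiv:2109.04522.

[11] P.R. Meyers, A converse to Banach's contraction theorem, J. Res. Nat. Bur. Standards 71B (1967) 73–76.

[12] J.C. Miellou, Itérations chaotiques à retards, C.R. Acad. Sci. Paris 278 (1974) 957–960.

[13] Y. Su, A. Bhaya, E. Kaszkurewicz, A general asynchronous block iterative model with related convergence conditions, J. Comput. Appl. Math. 91 (1998) 261–273.

[14] Y. Su, A. Bhaya, E. Kaszkurewicz, V.S. Kozyakin, Further results on convergence of asynchronous linear iterations, Linear Algebra Appl. 281 (1998) 11–24.

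[15] A. Tarski, A Decision Method for Elementary Algebra and Geometry, 2nd ed., University of California Press, Berkeley, 1951.

[16] J.N. Tsitsiklis, On the stability of asynchronous iterative processes, Math. Systems Theory 20 (1987) 137–153.

[17] A. Üresin, M. Dubois, Parallel asynchronous algorithms for discrete data, J. Assoc. Comput. Mach. 37 (1990) 588–606.
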